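# 1 The Local Cost of Lazy Communication in Multiply Sectioned Bayesian Networks With Tree Subnets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In lazy inference for Multiply Sectioned Bayesian Networks, an agent with $k$ neighbours propagates locally $k+1$ times. We ask how much of this repetition is unavoidable. We consider positive potentials, subnets whose private variables form a tree and have sufficiently many values, and methods that apply arbitrary smooth operations to whole tables. We determine exactly how many passes over each interior probability table are needed to compute the unnormalized interface marginals. The number is a noncommutative rank, and one schedule attains it on all tables at once. For a chain whose interfaces have two binary variables each, it is $k+1$ if the incoming messages are factorized, and $2^m(k-m+1)$ if $m$ of them are not. We also give tight bounds for this chain when table entries can be manipulated individually.

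## 1.1 Introduction

Multiply Sectioned Bayesian Networks (MSBNs) distribute a Bayesian network among agents, who exchange beliefs over their interfaces. Xiang and Jensen [13] applied lazy propagation to MSBNs with a separate local structure for each outgoing message. Xiang and Chen [12] reduced this to one junction tree (JT) per agent, within a linked junction forest (LJF). Both schemes repeat local work for every neighbour. In [12], an agent with $k$ neighbours performs $k+1$ rounds of local propagation.

Jin and Wu [7] reduce repetition in LJFs by propagating only partially. However, the clusters of an LJF must host every linkage, and can be far larger than the tables needed for local inference. We know of no lower bound showing that communication must cost more than local inference when interfaces are small.

In this work, we prove such a bound and match it. For any subnet and any JT of it, we give a schedule that sends $\tau_e$ messages across each separator $e$, where $\tau_e$ depends on the interfaces and the incoming messages. For tree subnets with many-valued private variables, we prove that no method based on smooth whole-table operations does better on any interior table. The method may divide and subtract, and need not follow a JT.

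Our main example is a chain of $d$-valued variables with $k$ interfaces of two binary variables each. If the incoming messages are factorized, local inference takes two passes over each table, at cost $d^2$ per pass. The optimal cost of communication is as follows.

| Operations allowed | Cost, in passes | Condition |
|---|---|---|
| Any smooth operation on whole tables | $k+1$ per interior table | $d\ge (k+2)^2$ |
| $+$ and $\times$ on entries, treated as indeterminates | $2k$ per table, except possibly for two tables | $d\ge 4k$ |
| $+,-,\times,\div$ on entries | $k^{\omega-2+o(1)}$ | $k=d$, fixed chain length, constant messages |

Here $\omega$ is the exponent of matrix multiplication. On a suitable LJF, the scheme of [12] makes $2k$ passes. Whole-table methods can therefore improve it on this chain by a factor of $2k/(k+1)$ and no more.

The closest earlier schedules come from other fields. Schleich et al. [10] share messages among a batch of database queries by choosing a root for each query heuristically. Ren et al. [9] compress sums of products on a chain with bipartite vertex covers, and show that all cuts can be optimized together. Li et al. [8] treat trees. Their setting corresponds to fully factorized incoming messages, whereas our schedule handles arbitrary ones. Our lower bounds build on the Hessian method of Abelson [1] and the parse tree method of Jerrum and Snir [6].

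Section 1.2 defines the task and presents the example. Section 1.3 collects the linear algebra. Sections 1.4 and 1.5 give the schedule and the matching lower bound. Section 1.6 treats arithmetic on single entries. We assume familiarity with message passing in JTs [5].

## 1.2 Overview of Communication

### 1.2.1 The Task of an Agent

Let agent $A_0$ have neighbours $A_1,\dots,A_k$. After observations are entered, let $N$ be its remaining variables and $B(N)$ the product of its own potentials. Let $I_j\subseteq N$ be its interface with $A_j$. The variables in $Z=\bigcup_j I_j$ are *public*. We assume that $Z\neq\emptyset$ and that each variable has at least two values.

Agent $A_j$ sends a message whose product is $\lambda_j(I_j)$. We assume that each $\lambda_j$ is positive and write $\lambda=\prod_j\lambda_j$. The *targets* are the unnormalized interface marginals

$$B_j(I_j)=\sum_{N\setminus I_j}\lambda\,B(N),\qquad j=1,\dots,k.$$

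The message due to $A_j$ is $B_j/\lambda_j$. Conversely, once $A_j$ has that message up to a constant, it obtains $B_j$ up to a constant by one multiplication. We bound the cost of both the exact targets and the targets up to constants.

Let $V$ be the space of real functions of $Z$. For $q\in V$, define

$$W(q)=\sum_N q\,B(N).$$

Each target entry equals $W(q)$, where $q$ is $\lambda$ times the indicator of one configuration of one interface. These functions span the *query space* $\mathcal Q\subseteq V$. Note that $\lambda\in\mathcal Q$.

### 1.2.2 Table Programs

**Definition 1** *A* `table program` *is a sequence of operations. Each operation has a set of variables as its* `scope`*. It reads at most two tables and writes one, all with domains inside the scope. The table written may be any twice continuously differentiable function of the tables read. The* `cost` *of the operation is the number of configurations of its scope.*

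Multiplication, division, marginalization and normalization of potentials are such operations. So is a multiplication followed by a marginalization. The model thus covers HUGIN, Shafer-Shenoy and lazy propagation, including the division of linkage messages in [12].

The program may be tailored to the messages $\lambda_j$. Its inputs are the tables of $A_0$. It must be defined and correct whenever those tables are positive.

### 1.2.3 Tree Subnets: An Example

**Definition 2** *A* `tree subnet` *consists of the following:*

*(1) A* `backbone` *of unobserved private variables with $d$ values each, forming a tree directed away from its root.*

*(2) Public variables, each with a single parent in the backbone and no child in the subnet.*

*(3) One observed private child of each leaf of the backbone.*

*An arc $x\to y$ is* `interior` *if it lies on a backbone path $x'\to x\to y\to y'$ and neither $x$ nor $y$ has any other neighbour.*

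The inputs are the conditional probability tables (CPTs) and one likelihood vector for each leaf. The number of *passes* over an arc $x\to y$ is the total cost of the operations whose scope contains both $x$ and $y$, divided by $d^2$. It is an integer. Multiplying $P(y|x)$ by a vector and summing out one variable is one pass.

The *chain example* has backbone $x_1\to\dots\to x_n$. Its interfaces are $I_j=\{z_j,z'_j\}$, where $z_j$ is a child of $x_1$, $z'_j$ is a child of $x_n$, and both take values $0$ and $1$. We take $n\ge4$, so there are $n-3$ interior arcs.

If $A_j$ observes a common child of $z_j$ and $z'_j$, then $\lambda_j$ can be any positive $2\times2$ matrix, up to scale. If it observes a separate child of each, then $\lambda_j$ has rank one and arrives as two single-variable potentials. We call such a message *factorized*.

Suppose that all messages are factorized. One forward and one backward pass over each arc then give every single-variable posterior. Communication can be done in several ways:

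- In the LJF with clusters $\{x_i,x_{i+1},z_1,\dots,z_k\}$ and $\{x_n,z_j,z'_j\}$, each forward message depends on every $z_j$. One lazy round takes at least $2^k$ passes over each interior arc.
- If the local JT is a single cluster, the message to $A_j$ can be computed by carrying $z_j$ along the chain. This takes two passes per neighbour, or $2k$ in all.
- We can send $k+1$ vectors down the chain. Vector $0$ has all of $z_1,\dots,z_k$ summed out. Vector $j$ has $z_j$ fixed at $1$ instead. At $x_n$, their difference supplies the case $z_j=0$. This takes $k+1$ passes.

Below, we extend the third method to every subnet and prove that it is optimal here.

## 1.3 Cover Numbers

**Definition 3** *Let $(q_i)$ be a finite family of real matrices of equal size. Subspaces $X$ and $Y$ form a* `null pair` *if $\xi^Tq_i\eta=0$ for all $i$, $\xi\in X$ and $\eta\in Y$. The* `cover number` *of the family is the minimum of $\operatorname{codim}X+\operatorname{codim}Y$ over null pairs. A pair attaining it is* `optimal`*. An optimal pair with the least $\dim Y$ is* `canonical`*.*

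The cover number depends only on the span of the family, and is unchanged by transposition. It is also known as the noncommutative rank [3].

The following lemma compares optimal pairs of two families. It adapts the usual uncrossing argument for null pairs (see [4]).

**Lemma 4** *Let $(q_i)$ and $(q'_i)$ be two families, and let $\varphi$ and $\psi$ be linear maps with*

$$\xi^Tq_i\,\varphi(\eta)=\psi(\xi)^Tq'_i\,\eta\quad\text{for all } i,\xi,\eta .$$

*If $(X,Y)$ is optimal for $(q_i)$ and $(X',Y')$ is canonical for $(q'_i)$, then $\varphi Y'\subseteq Y$ and $\psi X\subseteq X'$.*

Proof:

By the hypothesis, $(X\cap\psi^{-1}X',\;Y+\varphi Y')$ is null for $(q_i)$, and $(X'+\psi X,\;Y'\cap\varphi^{-1}Y)$ is null for $(q'_i)$. The rank-nullity theorem gives

$$\dim(X\cap\psi^{-1}X')+\dim(X'+\psi X)=\dim X+\dim X',$$

and likewise for $Y$ and $Y'$. The two new pairs thus have the same total dimension as the old ones, so both are optimal.

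Since $\dim Y'$ is least, $Y'\cap\varphi^{-1}Y=Y'$. Optimality of $(X',Y')$ then forces $X'+\psi X=X'$. □

The next facts are standard. We include proofs for completeness.

**Lemma 5** *Let $(q_i)$ have cover number $\tau$.*

*(a) Every matrix in its span has rank at most $\tau$.*

*(b) If $(q'_i)$ has cover number $\tau'$, the block diagonal family $(q_i\oplus q'_i)$ has cover number at least $\tau+\tau'$.*

*(c) There are $\tau$ rows and $\tau$ columns on which the family still has cover number $\tau$.*

*(d) Every family sufficiently close to $(q_i)$ has cover number at least $\tau$.*

Proof:

(a) For a null pair, the matrix maps $Y$ into $X^\perp$. Its rank is therefore at most $\operatorname{codim}Y+\operatorname{codim}X$.

(b) Let $(X,Y)$ be null for the block family. The intersection of $X$ with the first block and the projection of $Y$ onto the first block are null for $(q_i)$. The projection of $X$ onto the second block and the intersection of $Y$ with the second block are null for $(q'_i)$. The four dimensions add up to $\dim X+\dim Y$.

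(c) Suppose that there are more than $\tau$ columns, and let $(X',Y')$ be canonical. Then $Y'\ne0$, so some coordinate is not identically zero on $Y'$. Delete that column. If the cover number dropped, the original family would have an optimal pair $(X,Y)$ with this coordinate zero on $Y$. But Lemma 4, with identity maps, gives $Y'\subseteq Y$, a contradiction. Repeat until $\tau$ columns remain, and then do the same for rows.

(d) Take families converging to $(q_i)$, each with cover number below $\tau$. Along a subsequence, their optimal pairs have fixed dimensions and convergent orthonormal bases. The limit is a null pair for $(q_i)$ of total codimension below $\tau$, a contradiction. □

## 1.4 Communication With Shared Passes

### 1.4.1 Message Spaces

In this section, the subnet is arbitrary. Let $T$ be any rooted JT over $N$ in which each potential of $A_0$ is assigned to a cluster containing its domain. Write $\beta(C)$ for the product of the potentials in cluster $C$. No linkage hosts are required.

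Assign each public variable to one cluster containing it. Let $V_C$ be the space of functions of the variables assigned to $C$, so that $V=\bigotimes_C V_C$. A separator $e$ divides the clusters into those above and those below it, and hence splits $V$ as $V_e^\uparrow\otimes V_e^\downarrow$. Each $q\in\mathcal Q$ becomes a matrix, with a row for each configuration above and a column for each configuration below.

Let $\tau_e$ be the cover number of $\mathcal Q$ for this split, and let $(X_e,Y_e)$ be a canonical pair. Define

$$L_e=X_e^\perp,\qquad R_e=Y_e^\perp,\qquad D_e=L_e\otimes V_e^\downarrow,\qquad U_e=V_e^\uparrow\otimes R_e .$$

Then $\dim L_e+\dim R_e=\tau_e$ and $\mathcal Q\subseteq(X_e\otimes Y_e)^\perp=D_e+U_e$.

We shall send one message down $e$ for each basis element of $L_e$, and one message up for each basis element of $R_e$. The following proposition says that these spaces, although chosen separately, fit together.

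**Proposition 6** *For a cluster $C$, let $e$ be its parent separator and let $f,g$ range over its child separators. Define $K_C=L_e\otimes V_C\otimes\bigotimes_f R_f$. Then*

$$R_e\subseteq V_C\otimes\bigotimes_f R_f,\tag{1}$$

$$L_f\subseteq L_e\otimes V_C\otimes\bigotimes_{g\ne f}R_g,\tag{2}$$

$$\mathcal Q\subseteq\sum_C K_C .\tag{3}$$

*At the root, (1) and the factor $L_e$ are omitted.*

Proof:

First, we show that

$$D_f\subseteq D_e,\qquad U_e\subseteq U_f,\qquad D_f\subseteq U_g\quad(g\ne f).\tag{4}$$

Write $V=V_1\otimes V_2\otimes V_3$ with $V_3=V_f^\downarrow$. Take either $V_1=V_e^\uparrow$ and $(X,Y)=(X_e,Y_e)$, or $V_1=V_g^\downarrow$ and $(X,Y)=(Y_g,X_g)$. In both cases, $(X,Y)$ is optimal for the split of $V_1$ from $V_2\otimes V_3$.

For each $w\in V_2$, apply Lemma 4 to this split and the split at $f$, with $\varphi(\eta)=w\otimes\eta$ and $\psi(\xi)=\xi\otimes w$. Both sides of its hypothesis equal $\langle q_i,\xi\otimes w\otimes\eta\rangle$. We obtain $V_2\otimes Y_f\subseteq Y$ and $X\otimes V_2\subseteq X_f$. Taking orthogonal complements gives $Y^\perp\subseteq V_2\otimes R_f$ and $L_f\subseteq X^\perp\otimes V_2$, which proves (4). At the root, set $D_e=V$ and $U_e=0$, so that (4) still holds.

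The spaces $D_e$ and $U_f$ constrain different tensor factors of $V$. Hence $K_C=D_e\cap\bigcap_fU_f$. For the same reason, $U_e\subseteq\bigcap_fU_f$ gives (1), and $D_f\subseteq D_e\cap\bigcap_{g\ne f}U_g$ gives (2).

For (3), we show by induction from the leaves that $D_e\cap(\mathcal Q+U_e)$ lies in the sum of the spaces $K_{C'}$ over the subtree rooted at $C$. Let $p\in D_e\cap(\mathcal Q+U_e)$. For each $f$, we have $p\in\mathcal Q+U_f\subseteq D_f+U_f$. Choose $p_f\in D_f$ with $p-p_f\in U_f$. Then $p_f\in D_f\cap(\mathcal Q+U_f)$, so the induction hypothesis applies to $p_f$. By (4), $p-\sum_fp_f$ lies in $D_e$ and in every $U_g$, and hence in $K_C$. At the root, the claim is (3). □

### 1.4.2 Message Passing

Fix bases of all $L_e$, $R_e$ and $V_C$. A cluster executes the following algorithm to send its messages across one separator.

**Algorithm 1 (SendBasis)** *Let $h$ be a separator incident to $C$. Use the basis of $R_h$ if $h$ leads to the parent of $C$, and that of $L_h$ otherwise. For each basis element, $C$ does the following:*

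*(1) Expand the element, by inclusion (1) or (2), as a linear combination of products of basis elements.*

*(2) In each product, keep the factor from $V_C$ and replace every other factor by the message received for it.*

*(3) Multiply the resulting combination by $\beta(C)$, marginalize it onto $h$, and send it.*

The following algorithm is executed by the agent.

**Algorithm 2 (ComputeTargets)** *Perform SendBasis across every separator from the leaves to the root, and then from the root to the leaves. For each target entry $W(q)$, do the following:*

*(1) Write $q=\sum_Cq_C$ with $q_C\in K_C$.*

*(2) In each $C$, expand $q_C$ into products of basis elements and substitute messages as in SendBasis. Multiply by $\beta(C)$ and sum out $C$.*

*(3) Add the results.*

### 1.4.3 Soundness

The following theorem establishes the effect and the cost of ComputeTargets.

**Theorem 7** *For any subnet and any JT as above, ComputeTargets returns the targets and sends exactly $\tau_e$ messages across each separator $e$.*

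Proof:

For $\eta\in V_e^\downarrow$, let $\mu_e(\eta)$ be the marginal onto $e$ of $\eta$ times the potentials below $e$. Define $\nu_e(\xi)$ for $\xi\in V_e^\uparrow$ in the same way from the potentials above $e$. Both maps are linear.

For a product argument, the running intersection property gives the usual message rule

$$\mu_e\Big(v\otimes\bigotimes_f\eta_f\Big)=\sum_{C\setminus e}\beta(C)\,v\prod_f\mu_f(\eta_f).$$

The corresponding rules hold for $\nu_f$ and for $W$. The expansions used by the algorithms exist by Proposition 6. By linearity and induction, the messages sent are the values of $\mu_e$ on the basis of $R_e$ and of $\nu_e$ on the basis of $L_e$. Step (2) of ComputeTargets therefore yields $W(q_C)$, and these values add up to $W(q)$. □

For a tree subnet, use one cluster for each backbone variable together with its public children, and one cluster $\{x,y\}$ for each backbone arc $e$. The two separators of $\{x,y\}$ induce the same split of the public variables: descendants of $y$ against the rest. We write $\tau_e$ for its cover number, and use the same pair and bases on both separators. Each message through $\{x,y\}$ is then one pass. All other operations involve at most one backbone variable, and their number does not depend on $d$. This gives the following corollary.

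**Corollary 8** *For a tree subnet, one table program computes the targets with exactly $\tau_e$ passes over every backbone arc $e$. Its cost is $d^2\sum_e\tau_e+O(d)$, where the hidden constant depends on the tree and the interfaces.*

Sharing can be substantial. Suppose that the interfaces are all triples of $p$ binary variables, and that $\lambda$ is a product of single-variable potentials. Then $\mathcal Q$ is spanned by $\lambda$ times the monomials of degree at most three. Each monomial has degree at most one on some side of $e$. Hence $\tau_e\le p+2$, although $k=\binom p3$.

## 1.5 Lower Bound

We view a table program as a conversation between Alice, who holds one CPT, and Bob, who holds everything else. The following lemma is Abelson's bound [1], stated for several outputs at once.

**Lemma 9** *Let Alice hold a real vector $u$ and Bob a real vector $v$. They exchange $r$ real numbers in a fixed order, each a function of the sender's vector and the earlier numbers. Bob then computes outputs $\Phi_i(u,v)$ from $v$ and these numbers. If all functions used are twice continuously differentiable, then at each point the family $(\partial^2\Phi_i/\partial u\,\partial v)$ has cover number at most $r$.*

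Proof:

Let the numbers be $m=(m_1,\dots,m_r)$, where $m_l$ is given by the function $f_l$. At the chosen point, let $X$ be the common kernel of $\partial f_l/\partial u$ over Alice's numbers. Let $Y$ be the common kernel of $\partial f_l/\partial v$ over Bob's. Their codimensions add up to at most $r$. By induction on $l$, the derivative of $m(u,v)$ at this point vanishes along $X$ and along $Y$.

Let $\Phi=g(v,m)$ be an output, and put

$$\Lambda(u,v,m)=g(v,m)+\sum_l\gamma_l\,(f_l-m_l).$$

Choose the constants $\gamma_r,\dots,\gamma_1$, in that order, so that $\partial\Lambda/\partial m=0$ at the point. We have $\Phi(u,v)=\Lambda(u,v,m(u,v))$.

Differentiate once along $X$ and once along $Y$. By the chain rule, each term contains a first derivative of $m$ in one of these directions, or $\partial\Lambda/\partial m$, or $\partial^2\Lambda/\partial u\,\partial v$. The last vanishes because no term of $\Lambda$ involves both $u$ and $v$. Thus $(X,Y)$ is null for every output. □

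Let $\rho_e\le\tau_e$ be the largest rank of a matrix in $\mathcal Q$ for the split at $e$. The following theorem says that Corollary 8 cannot be improved on an interior arc when $d$ is large.

**Theorem 10** *Let $e$ be an interior arc of a tree subnet with $d\ge\tau_e+3$. Let a table program make $c$ passes over $e$.*

*(a) If it computes the targets, then $c\ge\tau_e-\tau_e(\tau_e+1)/d$.*

*(b) If it computes each target up to a positive factor, which may depend on the inputs, then $c\ge\rho_e-(\rho_e^2+\rho_e+1)/d$.*

*In particular, if $d\ge(\tau_e+1)^2$, then $c\ge\tau_e$ in case (a) and $c\ge\rho_e$ in case (b).*

Proof:

Let $e$ be the middle arc of $x'\to x\to y\to y'$. Let $M'$, $M$ and $M''$ be the CPTs of the three arcs, with rows indexed by the parent. Write $\tau=\tau_e$.

*The conversation.* Alice holds every table whose domain contains both $x$ and $y$, and Bob holds the others. Her only input is $M$, and all outputs are his. Bob performs the operations that involve none of her tables.

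Alice performs each remaining operation, receiving Bob's operands and returning the result if it is his. Its scope contains $x$ and $y$, so its cost is $sd^2$ for some integer $s$. At most two of its tables are Bob's. Each of them omits $x$ or $y$, and so has at most $sd$ entries. The total number of reals exchanged is therefore

$$r\le2dc.\tag{5}$$

*The outputs.* Let $\sigma$ and $\sigma'$ denote configurations of the public variables above and below $e$. Define

$$a[s,\sigma]=P(x'=s,\ \sigma,\ \text{private observations above }e),$$

$$b[t,\sigma']=P(\sigma',\ \text{private observations below }e\mid y'=t).$$

Since $e$ is interior, these matrices do not involve $M'$, $M$ or $M''$, and

$$W(q)=\langle M'MM'',\ a\,q\,b^T\rangle ,$$

where the brackets denote the entrywise inner product. For $s,t\le\tau$, put

$$\hat q[s,t]=(aqb^T)[s,t]-(aqb^T)[s,\tau+1].$$

*A base point.* By Lemma 5(c), choose rows $\sigma_1,\dots,\sigma_\tau$ and columns $\sigma'_1,\dots,\sigma'_\tau$ on which $\mathcal Q$ has cover number $\tau$. Choose $\sigma_s$ and $\sigma'_s$ arbitrarily for $\tau<s\le d$. Consider the following degenerate input:

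- The root is uniform, and every other backbone CPT is the identity.
- When its parent has value $s$, each public variable takes its value from $\sigma_s$ or $\sigma'_s$.
- All likelihoods are $1$, except that those below $e$ are $0$ at the value $\tau+1$.

Here $\hat q[s,t]=q[\sigma_s,\sigma'_t]/d$, so the matrices $\hat q$ have cover number $\tau$. This input is a limit of positive inputs. By Lemma 5(d), there is a nonempty open set of positive inputs at which the matrices $\hat q$ have cover number $\tau$ and $M'$, $M''$ are invertible. Fix one such input, with CPTs $M'_0,M_0,M''_0$ on the three arcs.

*The second derivatives.* For $s,t\neq\tau+1$, let $\Delta_{st}$ be the $d\times d$ matrix with $1$ at $(s,t)$, with $-1$ at $(s,\tau+1)$, and with zeros elsewhere. Its rows sum to zero. The product $\Delta_{st}\Delta_{s't'}$ equals $\Delta_{st'}$ if $t=s'$, and is zero otherwise. With $s,t$ ranging over $1,\dots,\tau$ and $l$ over $\tau+2,\dots,d$, let

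$$E=\sum E_{sl}\Delta_{sl},\qquad F=\sum F_{lt}\Delta_{lt},\qquad G=\sum G_{lt}\Delta_{lt}+\sum G_{sl}\Delta_{sl}.$$

Alice's vector $u$ consists of the coefficients of $G$. Bob's vector $v$ consists of those of $E$ and $F$. Keep the other inputs fixed, and set

$$M'=(I+E)M'_0,\qquad M=M_0+(M'_0)^{-1}G\,(M''_0)^{-1},\qquad M''=M''_0(I+F).$$

For small $u$ and $v$, these are positive matrices whose rows sum to one. Their product is $(I+E)(M'_0M_0M''_0+G)(I+F)$. The part of $W(q)$ that is bilinear in $u$ and $v$ is therefore

$$\langle EG+GF,\ aqb^T\rangle=\sum_l\sum_{s,t}\hat q[s,t]\,\big(E_{sl}G_{lt}+G_{sl}F_{lt}\big).\tag{6}$$

Thus the mixed Hessian of $W(q)$ at $u=v=0$ is block diagonal. It has $d-\tau-1$ blocks $\hat q$ and as many blocks $\hat q^T$. By Lemma 5(b), the Hessians of the target entries have cover number at least $2\tau(d-\tau-1)$. Lemma 9 and (5) give $2dc\ge2\tau(d-\tau-1)$, which is (a).

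*Targets up to a factor.* Write $\rho=\rho_e$. Matrices of rank $\rho$ are dense in $\mathcal Q$, and $\dim\mathcal Q\ge2$. Choose $q\in\mathcal Q$ of rank $\rho$ that is not proportional to $\lambda$. By normalizing the outputs and combining their entries, Bob can compute $\Phi=W(q)/W(\lambda)$.

Repeat the construction with $\rho$ in place of $\tau$, using a nonsingular $\rho\times\rho$ submatrix of $q$. For an input $\theta$, put

$$q_\theta=W_\theta(\lambda)\,q-W_\theta(q)\,\lambda .$$

Then $\det\hat q_\theta$ is a polynomial on the affine space of real inputs whose CPT rows sum to one. We claim that it is not identically zero.

In the degenerate input, choose $(\sigma_s,\sigma'_s)$ for $s=\rho+2,\rho+3$ to be two positions on which $q$ and $\lambda$ are not proportional. Replace $M$ by a matrix with real entries $\alpha_s$ at $(s,s)$ for these two values of $s$. Let its other entries be zero, except that column $\rho+1$ makes each row sum to one. Then $W(p)=\sum_s\alpha_s\,p[\sigma_s,\sigma'_s]/d$ for every $p\in V$. We can choose the $\alpha_s$ so that $W(q)=0$ and $W(\lambda)=1$. Now $q_\theta=q$, and the claim follows.

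Hence we may fix a positive base point $\theta$ at which $\hat q_\theta$, $M'$ and $M''$ are invertible. With $q_\theta$ held fixed,

$$W(q_\theta)=W_\theta(\lambda)\,\big(\Phi-\Phi(\theta)\big)\,W(\lambda).$$

Take the null pair that Lemma 9 gives for $\Phi$. Intersect each of its two spaces with the kernel of the corresponding derivative of $W(\lambda)$. By the product rule, the result is null for the mixed Hessian of $W(q_\theta)$. Its total codimension is at most $r+2$. By (6), that Hessian has rank $2\rho(d-\rho-1)$. Lemma 5(a) and (5) give $2dc+2\ge2\rho(d-\rho-1)$, which is (b).

Finally, if $d\ge(\tau_e+1)^2$, the subtracted terms in (a) and (b) are below one, and $c$ is an integer. □

The proof uses a single point, chosen freely from an open set. It therefore also covers methods that branch on tests, such as equality of two potentials, provided the outcomes are locally constant on a dense open set of inputs.

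The bounds for different arcs add up.

**Corollary 11** *If $d\ge(\tau_e+1)^2$ for every interior arc $e$ of a tree subnet, then every table program for the targets costs at least $d^2\sum_{e\ \mathrm{interior}}\tau_e$.*

Proof:

A scope with $s$ backbone variables contains at most $s-1$ backbone arcs. Share the cost of each operation equally among the arcs in its scope. An interior arc that lies in a scope with $s\ge3$ receives at least $d^s/(s-1)\ge d^3/2\ge\tau_ed^2$. Any other interior arc receives the full cost of its passes, which is at least $\tau_ed^2$ by Theorem 10. □

The following theorem gives the exact benefit of factorized messages in the chain example.

**Theorem 12** *In the chain example, let exactly $m$ of the $k$ incoming messages fail to be factorized. Put $\tau=2^m(k-m+1)$ and let $d\ge(\tau+1)^2$. Then $\tau$ passes over each interior arc are necessary and sufficient for a table program, whether the targets are required exactly or up to constants.*

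Proof:

Let $\lambda_1,\dots,\lambda_m$ be the messages of rank two. Rescaling rows and columns changes neither $\tau_e$ nor $\rho_e$, so we may take $\lambda_j=1$ for $j>m$.

Every column of a matrix in $\mathcal Q$ is then a linear combination of functions $f(z_1,\dots,z_m)$ and $f(z_1,\dots,z_m)\,z_j$ with $j>m$. These span a space of dimension $\tau$. Hence $\tau_e\le\tau$.

The function $\lambda\cdot(1+\sum_{j>m}z_jz'_j)$ lies in $\mathcal Q$. Its matrix is the Kronecker product of $\lambda_1,\dots,\lambda_m$ and the matrix of $1+\sum_{j>m}z_jz'_j$. The last factor has rank $k-m+1$, because $1,z_{m+1},\dots,z_k$ are linearly independent. Hence $\rho_e\ge\tau$.

It follows that $\rho_e=\tau_e=\tau$. Apply Corollary 8 and Theorem 10. □

## 1.6 Arithmetic on Single Entries

Methods such as conditioning work on parts of tables and fall outside Definition 1. We now bound the chain example with no restriction on access to entries.

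A *monotone circuit* has binary addition and multiplication gates. Its inputs are positive constants and the table entries, which are treated as independent indeterminates. With factorized messages, the second method of Section 1.2.3 is such a circuit, with $2k(n-1)d^2+O(k^2d)$ multiplications. The following theorem says that this is essentially optimal.

**Theorem 13** *If $d\ge4k$, every monotone circuit for the targets of the chain example has at least $2k(n-3)d^2$ multiplication gates.*

Proof:

Each monomial of a target entry takes one entry from every table, according to a configuration of all unobserved variables. It is produced by a *parse tree*, which keeps one operand of each addition and both operands of each multiplication. Assume that every gate feeds an output.

There is no cancellation. Hence replacing the subtree at a gate by any other parse tree of that gate gives a monomial of the same output. This has three consequences:

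1. All monomials of a gate use the same set of tables, called its *type*.
2. If a variable occurs in a table of the type and in a table outside it, all monomials of the gate give it the same value. We say that the gate *fixes* it.
3. If a gate occurs in a parse tree for $B_j$ and its type contains the CPT of $z_j$, then it fixes $z_j$. The same holds for $z'_j$.

For each $j$ and each configuration, select one parse tree that produces its monomial in $B_j$. Draw $j$ and the configuration uniformly and independently.

For an interior arc $x\to y$ with CPT $M$, follow the selected tree upward from the entry of $M$ to the first gate whose type is larger than $\{M\}$. Charge the arc to this gate. It multiplies an operand of type $\{M\}$, which fixes $x$ and $y$, by an operand $g$ of nonempty type. We bound the probability that a given gate receives this charge.

Suppose that a third backbone variable occurs in tables both inside and outside the type of $g$. Then three backbone values are fixed, and the probability is at most $d^{-3}$.

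Otherwise, the type of $g$ contains all or none of the tables above the arc, since those tables are connected through backbone variables other than $x$. The same holds below the arc. Say that it contains all those above, the other case being symmetric. Let $g$ fix $h$ of the variables $z_1,\dots,z_k$. By consequence 3, $z_j$ must be one of them. The configuration must also agree with their values and with those of $x$ and $y$. The probability is at most

$$\frac hk\,2^{-h}d^{-2}\le\frac1{2kd^2}.$$

A gate can be charged by at most two arcs. It can be charged by two only if both operands have one-table types, and then the first case applies to both. Its expected charge is thus at most $\max\{2/d^3,\,1/(2kd^2)\}=1/(2kd^2)$. The total charge is always $n-3$, and the bound follows. □

If subtraction and access to entries are both allowed, the factor $k$ can be beaten. Let $\mathrm{MM}(d)=d^{\omega+o(1)}$ be the least size of an arithmetic circuit that multiplies two $d\times d$ real matrices.

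We use two classical results. Divisions can be removed from a circuit for a polynomial of bounded degree at a constant factor in size, counting inputs [11]. All first partial derivatives of the output of a circuit can be computed at a constant factor in size [2].

**Proposition 14** *In the chain example, fix $n$, let $k=d$, and let all $\lambda_j=1$. The least size of a circuit over $+,-,\times,\div$ that computes the targets from the free parameters of the tables is $\Theta(\mathrm{MM}(d))$.*

Proof:

For the upper bound, stack the $k+1$ vectors of Section 1.2.3 into one matrix and multiply it by each backbone CPT in turn. The remaining work is $O(d^2)$.

Conversely, let $M_i=P(x_{i+1}|x_i)$ and let $\ell$ be the likelihood at $x_n$. Put $S[s,j]=P(z_j=1|x_1=s)$ and $S'[t,j]=P(z'_j=1|x_n=t)$. From the targets we obtain

$$\sum_jB_j(1,1)=\sum_{j,s,t}P(x_1=s)\,S[s,j]\,(M_1\cdots M_{n-1})[s,t]\,S'[t,j]\,\ell(t),$$

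a polynomial of bounded degree. Remove the divisions. Then make $x_1$ uniform, set $M_2,\dots,M_{n-1}$ to the identity, and set $\ell=(1,\dots,1,0)$. The derivative with respect to $S[s,j]$ is

$$\frac1d\sum_{t<d}M_1[s,t]\,S'[t,j].$$

Up to the factor $1/d$, these derivatives form the product of an arbitrary $d\times(d-1)$ matrix and an arbitrary $(d-1)\times d$ matrix. A square product needs only $O(d^2)$ more operations. The original circuit has size $\Omega(d^2)$, since it must read the free entries of $M_1$. □

## 1.7 Remarks

We showed that the linear dependence on $k$ in [12] and [13] is unavoidable for whole-table methods, even with interfaces of two binary variables. With unrestricted arithmetic, reducing it to $k^{o(1)}$ in the setting of Proposition 14 is possible if and only if $\omega=2$. Theorem 12 also quantifies the gain that [12] expects from factorization: on the same chain, the optimum falls from $2^k$ passes to $k+1$.

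The lower bound for table programs needs many-valued private variables and says nothing about arcs that are not interior. For targets up to constants, we know in general only that the optimum lies between $\rho_e$ and $\tau_e$ for large $d$. These differ by at most a factor of two [3], and coincide in the chain example.

The schedule depends on the incoming messages. Its compilation and its work outside the passes can be exponential in the number of public variables, and we have not optimized them. For table programs that only add, multiply, divide and marginalize, the optimum on the chain with factorized messages lies between $k+1$ and $2k$. Its exact value remains open.
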